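\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\msg}{\mathsf{msg}}
\newcommand{\non}{\mathsf{non}}
\newcommand{\unq}{\mathsf{unique}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\Sk}{\mathsf{Sk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\enc}[2]{\{\!|#1|\!\}_{#2}}
\newcommand{\pr}[1]{\mathtt{#1}}

\title{Security Theorems via Tree Models:\\
Optimal Bounds for Protocols with Bounded Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guttman showed that a protocol achieves a security goal
$\forall\vec x\,(\phi\supset\exists\vec y\,\psi)$ iff every \emph{shape},
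or minimal execution, for $\phi$ satisfies the conclusion. There may be
infinitely many shapes, and then this test never confirms the goal.

We work in his model, where sessions and values are unlimited and
freshness assumptions come from the goal. For \emph{atomic} protocols,
whose parameters range over atoms, we prove three results.
(1)~It suffices to check the shapes of doubly exponential height and
triply exponential size, and neither bound can lose an exponential.
(2)~Deciding whether a goal is achieved is 2EXPTIME-complete.
(3)~It is decidable whether finitely many shapes cover all executions
satisfying $\phi$, and such shapes can be computed when they exist.

The upper bounds in (1) and (2) hold for every protocol over a finite set
of tags, if executions are required to obey a bound on message size given
in unary.
\end{abstract}

\section{Introduction}

Authentication and secrecy properties of a cryptographic protocol $\Pi$
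can be written as \emph{security goals}
\begin{equation}\label{eq:goal}
G=\forall\vec x\,(\phi\supset\exists\vec y\,\psi).
\end{equation}
Here $\phi$ is a conjunction of atomic formulas, and $\psi$ is a
disjunction of such conjunctions. The atomic formulas say which roles
have run, with what parameters and in what causal order, and which values
are fresh or uncompromised.

The main theorem of Guttman~\cite{G09} reduces $G$ to a question about
the \emph{shapes} for $\phi$, the minimal executions in which $\phi$
holds. It says that $\Pi$ achieves $G$ iff each shape satisfies
$\exists\vec y\,\psi$. A tool such as \textsc{cpsa}~\cite{DGT07} can
therefore refute a false goal by listing shapes. To confirm a true goal it
must reach the end of the list. The theorem does not say how far to look,
or whether any finite list accounts for all executions. We answer both
questions for protocols whose parameters range over atoms, and the first
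for any protocol once message size is bounded.

\paragraph{Main Results.}
Call $\Pi$ \emph{atomic} if its parameters range over atoms: names,
texts, nonces and keys. The example protocols of~\cite{G09} are atomic.
Let $n$ be the size of the input. For atomic protocols and arbitrary
goals~(\ref{eq:goal}) we show the following.
\begin{itemize}
\item $\Pi$ achieves $G$ iff the conclusion holds in the finitely many
shapes that have height at most $2^{2^{\poly(n)}}$ and at most
$2^{2^{2^{\poly(n)}}}$ nodes (Cor.~\ref{cor:atomic}). Both bounds are
optimal up to the choice of polynomial (Thm.~\ref{thm:large}).
\item Whether $\Pi$ achieves $G$ is 2EXPTIME-complete
(Thm.~\ref{thm:hard}). In the worst case, then, deciding a goal is
exponentially faster than writing down a shape that refutes it.
\item It is decidable whether finitely many shapes cover all executions
satisfying $\phi$ (Thm.~\ref{thm:cover}). If all encryption keys are
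atoms, and the language can mention points of origination, this happens
exactly when $\Pi$ achieves a strongest goal with hypothesis $\phi$
(Thm.~\ref{thm:strongest}).
\end{itemize}
The upper bounds in the first two items follow from Thm.~\ref{thm:main}.
That theorem applies to every protocol, and concerns counterexamples whose
messages have size at most a given $b$.

\paragraph{The Scope of the Model.}
We do not limit the number of sessions, principals, nonces or keys. We
take the set of message tags to be finite. As in~\cite{G09}, freshness is
an assumption made by the goal, and roles carry no freshness assumptions
of their own. Restrictions of this kind are unavoidable. Secrecy is
undecidable if messages may grow without bound~\cite{EG83}, and also if
messages are bounded but every session generates fresh
values~\cite{DLMS04}.

\paragraph{Some Related Work.}
The closest earlier result is that of Guttman and Thayer~\cite{GT05}.
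They observed that a goal declares only finitely many values fresh. By
collapsing redundant behavior, they deduced that their authentication and
secrecy assertions are decidable. We rely on the same observation.
Collapsing, however, can make an existential conclusion true
(Section~\ref{sec:example}), so we pull executions apart instead.
Dougherty and Guttman~\cite{DG14} prove goals decidable for a class of
Diffie--Hellman protocols, over an algebra that we do not treat. Durgin et
al.~\cite{DLMS04} show that secrecy is EXPTIME-complete when message size
and the number of fresh values are bounded. We borrow their idea of
running Horn clauses under a secret key.

A finite complete set of shapes yields a strongest
goal~\cite{R12,G14,RGL16}. Later work continues to take finiteness, or
termination of the search, as a hypothesis~\cite{DGR18,MT26}. To our
knowledge, the exact complexity of the full goal language, the optimal
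bounds on shapes, and the decidability of finite covers are new.

Our methods come from database theory. Chaudhuri and Vardi~\cite{CV97}
decided containment of Datalog programs in unions of conjunctive queries
by running automata on proof trees. Calvanese et al.~\cite{CDV05}
extended this to queries with paths. We adapt that approach to adversary
derivations, unique origination, and a causal order that need not be a
tree. Reducing a boundedness question to one about trees is the strategy
of~\cite{BOW14,BCCV15}, and we finish with a theorem of Colcombet and
L\"oding~\cite{CL10}.

\paragraph{Structure of this Paper.}
Section~\ref{sec:example} gives an example, and Section~\ref{sec:defs}
gives the definitions. Section~\ref{sec:trees} shows that tree-like
executions suffice. Section~\ref{sec:goals} uses them to decide goals, and
Section~\ref{sec:lower} proves the matching lower bounds.
Section~\ref{sec:covers} treats finite covers and strongest goals. Two
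routine facts about the adversary are proved in the Appendix.

\paragraph{Strand Spaces.}
A \emph{strand} is a finite sequence of nodes
$p_1\Rightarrow\dots\Rightarrow p_j$. Each node $p$ transmits ($+$) or
receives ($-$) a message $\msg(p)$. A \emph{protocol} is a finite set of
strands, called \emph{roles}. Among them are \emph{listeners}, which only
receive a value and serve to state secrecy; we include one for each sort
of atom. The \emph{ingredients} of a message are the subterms that can be
reached without entering the key of an encryption. A value
\emph{originates} at a transmission node if it is an ingredient of the
message there, and of no earlier message on the strand.

\section{An Example}\label{sec:example}

\paragraph{Delegation.}
Suppose that the token $\enc{a}{k}$ gives some right to the principal
named $a$. A right can be granted, passed on, or used:
\[
\textit{grant: } +\enc{a}{k}\qquad\quad
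\textit{pass: } -\enc{a}{k}\Rightarrow+\enc{a'}{k}\qquad\quad
\textit{use: } -\enc{a}{k}.
\]
Let $\phi$ be $\pr{Use1(m,k,a)}\land\pr{Non(k)}$. It says that a token
under an uncompromised key is received at node $\pr m$. For each $j\ge0$
there is a shape $\C_j$ in which the right is granted to $a_0$, passed
along distinct names $a_1,\dots,a_j$, and used by $a_j$. Every token under
$k$ that is received must have been sent. So any execution of $\phi$ that
maps into $\C_j$ meets all of its strands, and no finite set of shapes
covers all the $\C_j$. The protocol achieves
\[
\phi\supset\exists\pr{n,c}\,(\pr{Grant1(n,k,c)}\land\pr{Preceq(n,m)}),
\]
but listing shapes will never establish this.

\paragraph{Shortening an Execution.}
Now consider the conclusion that the right was passed at most once:
\[
\exists\pr{n,n',c}\,\bigl(\pr{Grant1(n,k,a)}\lor
(\pr{Grant1(n,k,c)}\land\pr{Pass2(n',k,c,a)})\bigr).
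\]
It fails in $\C_j$ for $j\ge2$. It becomes true if we identify the names
$a_i$, although none of them is assumed fresh. We therefore cannot shrink
counterexamples by merging values freely. Instead we will keep values as
distinct as possible, and cut out the segment between two points at which
the conclusion sees the same past.

\section{Skeletons, Goals, and Shapes}\label{sec:defs}

\paragraph{Message Algebra.}
There are infinitely many \emph{generators} of each of six sorts: name,
text, nonce, symmetric key, asymmetric key, and \emph{indeterminate}. The
\emph{atoms} are the generators of the first five sorts, the asymmetric
keys $\mathsf{sk}(a)$ and $\mathsf{pk}(a)$ for names $a$, and the inverses
of asymmetric keys. The only equation is $(K^{-1})^{-1}=K$, so each atom
contains exactly one generator. \emph{Messages} are built freely from
atoms and indeterminates by encryption $\enc{t}{K}$ and tagged
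concatenation. The finite set of tags is listed with $\Pi$. Any message
may be a key, and $K^{-1}=K$ unless $K$ is an asymmetric key. The
\emph{size} of a message is the number of vertices in its syntax tree, in
which atoms are leaves.

A \emph{substitution} sends indeterminates to messages, and other
generators to atoms of the same sort. It never decreases size. A
\emph{renaming} is a sort-preserving permutation of the generators. The
\emph{parameters} of a role are its generators. Thus $\Pi$ is
\emph{atomic} iff its roles contain no indeterminates.

We write $S\vdash_P t$ if $t$ can be derived from members of $S$,
indeterminates, and atoms outside $P$, using the Dolev--Yao rules. The
\emph{compositions} are concatenation and encryption. The
\emph{decompositions} take a component of a concatenation, or obtain $t$
from $\enc{t}{K}$ and $K^{-1}$.

\paragraph{Skeletons.}
A \emph{skeleton} $\B$ for $\Pi$ consists of:
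\begin{enumerate}
\item finitely many strands, each a substitution instance of an initial
segment of a role;
\item a partial order $\preceq_\B$ on their nodes that includes
$\Rightarrow$;
\item sets of atoms $\non_\B$ and $\unq_\B$, whose generators occur in the
messages of $\B$. Members of $\non_\B$ originate nowhere in $\B$, and
members of $\unq_\B$ originate at most once.
\end{enumerate}
An atom is \emph{protected} if it is in $\non_\B$, or is in $\unq_\B$ and
originates in $\B$.\footnote{Thus a member of $\non_\B$ is withheld from
the adversary even if it also belongs to $\unq_\B$. We take this to be the
intended reading of~\cite{G09}.} Let $P$ be the set of protected atoms.
$\B$ is \emph{realized}, or is an \emph{execution}, if for each reception
node $q$,
\[
\{\msg(p): p\prec_\B q,\ p\text{ a transmission}\}\vdash_P\msg(q).
\]
$\B$ is \emph{$b$-bounded} if its messages have size at most $b$. Its
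\emph{height} is the largest number of nodes in a chain of $\preceq_\B$.

A \emph{homomorphism} $[\zeta,\alpha]\colon\B\to\C$ consists of a node map
$\zeta$ and a substitution $\alpha$. The map $\zeta$ sends each strand,
position by position, to an initial segment of a strand. It preserves
directions and $\preceq$, and $\msg(\zeta(p))=\alpha(\msg(p))$. Moreover
$\alpha(\non_\B)\subseteq\non_\C$ and $\alpha(\unq_\B)\subseteq\unq_\C$.
Finally, if $a\in\unq_\B$ originates at $p$, then $\alpha(a)$ originates
at $\zeta(p)$.

\paragraph{Language.}
Variables range over messages and nodes. The function symbols $\pr{sk}$
and $\pr{pk}$ apply to names, and $\pr{inv}$ applies to atomic keys. An
atomic formula with an undefined term is false. Besides equality and
$\pr{false}$, there are the following predicates.
\begin{itemize}
\item For each role $\rho$ and position $j$ there is a \emph{role
predicate}, with arguments $\pr m,\vec{\pr v}$. It says that $\pr m$ is
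the $j$th node of its strand, and that up to $\pr m$ this strand is the
instance of $\rho$ with parameter values $\vec{\pr v}$. Only parameters
occurring in the first $j$ messages are listed.
\item $\pr{Preceq(m,n)}$ expresses $\preceq$, and $\pr{Col(m,n)}$ says
that two nodes lie on one strand.
\item $\pr{Non(v)}$ and $\pr{Unq(v)}$ express membership in $\non$ and
$\unq$. $\pr{UnqAt(v,m)}$ says that $\pr v$ is in $\unq$ and originates at
$\pr m$.
\end{itemize}
This is the language $\mathcal L(\Pi)$ of~\cite{G09}, together with the
predicate $\pr{UnqAt}$ that was added later (see~\cite{R12}). In a
goal~(\ref{eq:goal}), $\vec x$ lists the variables of $\phi$, and each of
them must occur in a role predicate of $\phi$. We call
$\exists\vec y\,\psi$ a \emph{conclusion}.

\begin{definition}
A \emph{model} is a skeleton $\B$ together with an assignment $\sigma$ to
$\vec x$ such that $\B,\sigma\models\phi$. We usually leave $\sigma$
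implicit. A homomorphism of models must carry one assignment to the other.
A \emph{counterexample} to $G$ is a realized model in which
$\exists\vec y\,\psi$ is false, and $\Pi$ \emph{achieves} $G$ if there is
none. A \emph{shape} is a realized model that is minimal in the preorder
given by node-injective homomorphisms.
\end{definition}

When $\phi$ has a characteristic skeleton in the sense of~\cite{G09},
models correspond to homomorphisms out of that skeleton, and our shapes
are its shapes. Working with models lets us avoid that construction, which
needs care over points of origination~\cite{R12}.

\begin{lemma}[cf.~\cite{G09,DGT07}]\label{lem:basic}
Homomorphisms of models preserve conclusions. Hence a realized model that
maps into a counterexample is a counterexample. Every realized model
receives a node-injective homomorphism from a shape.
\end{lemma}
\begin{proof}
Each atomic formula is preserved, by the definition of homomorphism, and
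conclusions are positive and existential. For the last claim, consider the
models that map node-injectively into a given one. They have boundedly
many nodes and bounded messages, so up to isomorphism they are finite in
number. Take a minimal realized one.
\end{proof}

\section{Tree Models}\label{sec:trees}

Fix $\Pi$, $G$ and $b\ge1$, and put $n=|\Pi|+|G|+b$.

\paragraph{Cores.}
A model is \emph{tight} if $\non$ and $\unq$ contain only the atoms that
the conjuncts of $\phi$ require them to contain. We can tighten any model
by deleting the others. The result maps into the original model. It is
realized if the original was, since no new atom becomes protected.

The \emph{core} of a tight model consists of those strands that contain a
value of the assignment, or a node at which a member of $\unq$ originates.
A \emph{restriction} of a tight model keeps the core and some of the other
strands, with the induced order and the same $\non$ and $\unq$. An atomic
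formula whose nodes are kept has the same truth value in the restriction.
So every restriction, and in particular the core, is a model with the same
protected atoms.

A core has at most $|\phi|$ strands and at most $n^2$ nodes. Up to
isomorphism there are $2^{\poly(n)}$ cores that are $b$-bounded, and they
can be listed in that time.

Fix such a core $\A$. Let $\Gamma$ be its set of generators and $P$ its
set of protected atoms. A strand is \emph{admissible} for $\A$ if it is an
instance of an initial segment of a role and originates no member of
$\non_\A\cup\unq_\A$.

\begin{definition}
A \emph{step} has a list of \emph{premises} and a \emph{result}. All
messages in it have size at most $b$. There are four kinds of step:
\begin{enumerate}
\item an indeterminate or an atom outside $P$, which is its own result and
has no premises;
\item an instance of a Dolev--Yao rule;
\item a \emph{core step}, which is a transmission node $c$ of $\A$, with
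result $\msg(c)$ and no premises;
\item a \emph{strand step}, which is an admissible strand ending in a
transmission. Its premises are the messages it receives, in order, and its
result is its last message.
\end{enumerate}
A \emph{tree} is a finite ordered tree labeled by steps, in which the
results of the children of a vertex are the premises of that vertex. A
\emph{forest} over $\A$ has one tree $T_r$ for each reception node $r$ of
$\A$. The root of $T_r$ has result $\msg(r)$, and each core step $c$ in
$T_r$ satisfies $c\prec_\A r$.

A tree or forest is \emph{separated} if the following holds for every
vertex $w$. Any generator outside $\Gamma$ that occurs both inside and
outside the subtree at $w$ occurs in the result of $w$.
\end{definition}

Renamings that fix $\Gamma$ pointwise send steps to steps. The
\emph{pattern} of a step or message is its class under these renamings.
There are $2^{\poly(n)}$ patterns, and they can be listed in that time.
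\emph{Pattern trees} and \emph{pattern forests} are defined like trees and
forests, but are labeled by patterns. Each premise must have the same
pattern as the result of the corresponding child.

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item Every pattern tree or pattern forest arises from a separated one.
\item Suppose that the forests $F$ and $F'$ have the same pattern forest,
and $F$ is separated. Then some sort-preserving map $\eta$ on generators
fixes $\Gamma$ and sends each label of $F$ to the corresponding label of
$F'$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Work down from the roots. At each vertex choose a representative whose
result is the required message, and whose other generators outside
$\Gamma$ have not yet been used.

2. For each vertex $v$, choose a renaming $\pi_v$ that fixes $\Gamma$ and
sends its label in $F$ to its label in $F'$. If $w$ is a child of $v$,
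then $\pi_v$ and $\pi_w$ agree on the result of $w$, and hence on the
generators in it.

Suppose that $g\notin\Gamma$ occurs at two vertices $u,u'$ of $F$. The
results of the roots use only $\Gamma$, so by separation $u$ and $u'$ lie
in one tree. Again by separation, $g$ occurs in the result at the lower
end of each edge on the path between them. Hence
$\pi_u(g)=\pi_{u'}(g)$. Let $\eta(g)$ be this common value.
\end{proof}

\paragraph{The Skeleton of a Forest.}
The skeleton $\Sk(F)$ has the strands of $\A$, and one \emph{new} strand
for each vertex of $F$ labeled by a strand step. It inherits $\non$,
$\unq$ and the assignment from $\A$.

Let $q$ be a new node, belonging to a vertex $v$ of $T_r$, and put
$\tp(q)=r$. The \emph{support} of $q$ consists of the subtrees at those
children of $v$ that correspond to receptions at or before $q$. Let $D(q)$
be the set of nodes of $\A$ that are $\preceq_\A$ some core step in the
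support of $q$. For new nodes $p$ and $q$, write $p\trianglelefteq q$ if
$p\Rightarrow^*q$ or if the vertex of $p$ lies in the support of $q$. For
a node $c$ of $\A$, put $\tp(c)=c$ and $D(c)=\{c':c'\preceq_\A c\}$. The
order of $\Sk(F)$ is
\begin{equation}\label{eq:order}
p\preceq q\quad\text{iff}\quad
\tp(p)\in D(q)\ \text{ or }\ p\trianglelefteq q.
\end{equation}

\begin{lemma}\label{lem:sound}
$\Sk(F)$ is a tight, $b$-bounded, realized model with core $\A$.
\end{lemma}
\begin{proof}
The relation $\trianglelefteq$ is a partial order on the new nodes. If
$p\trianglelefteq q$, then $\tp(p)=\tp(q)$ and $D(p)\subseteq D(q)$. Each
$D(q)$ is downward closed in $\A$. Its members are $\preceq_\A\tp(q)$, and
strictly so if $q$ is new.

These facts give transitivity of~(\ref{eq:order}) in each of the four
cases. They also show that $p\preceq q$ implies
$\tp(p)\preceq_\A\tp(q)$. If $p\preceq q\preceq p$, then
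$\tp(p)=\tp(q)$. If either node is new, both relations must therefore come
from $\trianglelefteq$. Otherwise both come from $\preceq_\A$. In either
case $p=q$. So $\preceq$ is a partial order. It includes $\Rightarrow$ and
restricts to $\preceq_\A$.

The new strands are admissible, so the origination conditions hold and the
protected atoms are those in $P$. Let $q$ be a reception node. Take $T_q$
if $q$ is in $\A$, and otherwise the subtree at the child corresponding to
$q$. Cut this tree off at its topmost strand steps. What remains is a
derivation of $\msg(q)$. By~(\ref{eq:order}), the transmissions it uses
all precede $q$.
\end{proof}

\begin{thm}\label{thm:unravel}
Every $b$-bounded realized model $\C$ receives a homomorphism from
$\Sk(F)$, for some separated forest $F$ over some $b$-bounded core.
\end{thm}
\begin{proof}
We may assume that $\C$ is tight. Let $\A$ be its core. The other strands
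of $\C$ are admissible, and so are their initial segments.

By induction along $\prec_\C$, we build for each reception $q$ of $\C$ a
tree $U_q$ with result $\msg(q)$. Take a smallest derivation of $\msg(q)$
from earlier transmissions. By Lemma~\ref{lem:local}, its messages have
size at most $b$. Consider a leaf that uses a transmission $m\prec_\C q$.
If $m$ is in $\A$, label the leaf by the core step $m$. Otherwise label it
by the initial segment ending at $m$, and attach a copy of $U_{q'}$ for
each reception $q'$ of that segment. By induction, every node of $\C$ used
in a core step or strand step of $U_q$ strictly precedes $q$.

The trees $U_r$, for receptions $r$ of $\A$, thus form a forest $F'$. Let
$F$ be a separated forest with the same patterns, and take $\eta$ from
Lemma~\ref{lem:sep}. Let $\zeta$ fix $\A$, and send each new node to the
node of $\C$ from which it was copied. By construction,
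\[
\zeta(p)\preceq_\C\tp(p),\qquad
c\in D(q)\text{ implies }c\preceq_\C\zeta(q),\qquad
p\trianglelefteq q\text{ implies }\zeta(p)\preceq_\C\zeta(q).
\]
So $\zeta$ preserves~(\ref{eq:order}). The conditions on $\non$, $\unq$,
origination and the assignment concern only $\A$, which is fixed. Hence
$[\zeta,\eta]$ is a homomorphism.
\end{proof}

\section{Deciding Security Goals}\label{sec:goals}

Let $d$ be the number of variables in $\vec y$. A witness for the
conclusion involves at most $d$ new strands, so we summarize a tree by its
groups of at most $d$ strands. Observe that $D$ and $\trianglelefteq$, on
the nodes of a subtree, depend only on that subtree.

\begin{definition}
Let $T$ be a separated tree whose root has result $t$. A \emph{view} of
$T$ records the directions and messages on a list of at most $d$ distinct
new strands of $T$. It also records the set $D(p)$ for each of their
nodes, and the relation $\trianglelefteq$ among those nodes.

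Let $V(T)$ be the set of images of views under renamings that fix $\Gamma$
and the generators of $t$. Let $L(T)$ be the set of core steps in $T$. The
\emph{profile} of $T$ is the triple $(t,L(T),V(T))$, up to renamings that
fix $\Gamma$.
\end{definition}

Number the generators outside $\Gamma$ by first occurrence, first in $t$
and then in a given view. The view then has a description of length
$\poly(n)$. So a profile has a description of length $2^{\poly(n)}$, and
the number $M$ of profiles is at most $2^{2^{\poly(n)}}$.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item The profile of a separated tree is determined by the pattern at its
root and the profiles of its immediate subtrees.
\item For a separated forest $F$ over $\A$, the truth of
$\exists\vec y\,\psi$ in $\Sk(F)$ is determined by the profiles of the
trees $T_r$.
\end{enumerate}
In both cases the answer can be computed in time $2^{\poly(n)}$.
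\end{lemma}
\begin{proof}
1. After renaming $T$, we may assume that its root label is a chosen
representative of the pattern. Let its premises be $t_1,\dots,t_l$ and its
subtrees be $T_1,\dots,T_l$. Rename the profile of $T_i$ so that its first
component is $t_i$. Two ways of doing this differ by a renaming that fixes
$\Gamma$ and the generators of $t_i$. So we recover $V(T_i)$ exactly. The
set $L(T)$ is the union of the $L(T_i)$, or is $\{c\}$ if the root is the
core step $c$.

A view of $T$ consists of a possibly empty view of each $T_i$, and perhaps
the strand at the root, with at most $d$ strands in all. Call a generator
in the $i$th view \emph{private} if it is neither in $\Gamma$ nor in
$t_i$. By separation, a private generator occurs neither in the root label
nor in the other views.

Conversely, choose any members of the sets $V(T_i)$ that have this
disjointness property. Each is the image of an actual view under a
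bijection between private generators. These bijections have disjoint
domains and disjoint ranges, which avoid $\Gamma$ and the root label. So
they combine into a single renaming that fixes $\Gamma$ and the root
label. Up to such renamings, our choices are thus exactly those that occur
in $T$.

It remains to supply $D$ and $\trianglelefteq$. Within each $T_i$ they are
recorded, and nodes from different $T_i$ are unrelated by
$\trianglelefteq$. Let $q$ lie on the root strand, and let $I$ index the
receptions at or before $q$. Then $D(q)$ is the downward closure of
$\bigcup_{i\in I}L(T_i)$. The nodes $p\trianglelefteq q$ are those with
$p\Rightarrow^*q$, and those in $T_i$ for $i\in I$. This determines
$V(T)$. Since $l\le n$, there are $2^{\poly(n)}$ choices up to renaming.

2. The conclusion holds in $\Sk(F)$ iff it holds in some restriction with
at most $d$ new strands. Different trees share only generators in
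$\Gamma$. So, as in part~1, these restrictions are obtained up to
isomorphism by choosing one view from each $T_r$, with disjoint generators
outside $\Gamma$. Their order is given by~(\ref{eq:order}).

Each restriction has polynomial size. To evaluate the conclusion in it, we
try as values for $\vec y$ its nodes and the subterms of its messages. We
also try the atoms and indeterminates formed from its generators and from
$d$ further generators of each sort. This suffices, because any other
compound message can satisfy only equations between variables, and can be
replaced by an unused indeterminate.
\end{proof}

\begin{thm}\label{thm:main}
There is a polynomial $f$ with the following property. Let $\Pi$ be any
protocol, $G$ any security goal, $b\ge1$, and $n=|\Pi|+|G|+b$.
\begin{enumerate}
\item If $G$ has a $b$-bounded counterexample, then it has one that is a
$b$-bounded shape of height at most $2^{2^{f(n)}}$, with at most
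$2^{2^{2^{f(n)}}}$ nodes.
\item Whether $G$ has a $b$-bounded counterexample can be decided in time
$2^{2^{f(n)}}$.
\end{enumerate}
\end{thm}
\begin{proof}
By Thm.~\ref{thm:unravel} and Lemmas~\ref{lem:basic}
and~\ref{lem:sound}, a $b$-bounded counterexample exists iff $\Sk(F)$ is a
counterexample for some separated forest $F$ over some $b$-bounded core
$\A$.

1. Take such an $F$ with the fewest vertices. Suppose that the subtrees at
a vertex $v$ and at a proper descendant $w$ have the same profile. Then
their results have the same pattern. In the pattern forest we may
therefore replace the subtree at $v$ by the subtree at $w$. By
Lemma~\ref{lem:sep}, the new pattern forest arises from a separated
forest. By Lemma~\ref{lem:profile}, its trees have the same profiles as
before, and it gives a smaller counterexample. This is impossible, so
every branch of $F$ has at most $M$ vertices.

A vertex has at most $n$ children and contributes at most $n$ nodes. Hence
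$\Sk(F)$ has at most $n^2(1+n^{M+1})$ nodes. Along a chain, $\tp$ takes at
most $n^2$ values. New nodes with the same $\tp$ are comparable only
through $\trianglelefteq$, so those in a chain belong to a single branch.
The height is thus at most $n^2(1+nM)$.

By Lemma~\ref{lem:basic}, some shape maps node-injectively into $\Sk(F)$.
It is a $b$-bounded counterexample, and it obeys both bounds.

2. For each core $\A$ and each reception $r$ of $\A$, we compute the
profiles of the separated trees whose core steps all precede $r$. Start
from the empty set. Repeatedly apply Lemma~\ref{lem:profile}(1) to each
permitted pattern, and to each list of known profiles whose results match
its premises. By Lemma~\ref{lem:sep}(1) and induction on trees, this
produces exactly the desired profiles. There are at most $M+1$ rounds,
each taking time $2^{\poly(n)}M^{O(n)}$.

Then try every way of choosing, for each $r$, one of these profiles with
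result $\msg(r)$. There are at most $M^{n^2}$ ways, and
Lemma~\ref{lem:profile}(2) tells us whether any of them falsifies the
conclusion.
\end{proof}

Every skeleton for an atomic protocol $\Pi$ is $|\Pi|$-bounded. Taking
$b=|\Pi|$ gives a finite form of Guttman's theorem.

\begin{cor}\label{cor:atomic}
Let $\Pi$ be atomic and $n=2|\Pi|+|G|$. Then $\Pi$ achieves $G$ iff
$\exists\vec y\,\psi$ holds in every shape that has height at most
$2^{2^{f(n)}}$ and at most $2^{2^{2^{f(n)}}}$ nodes. This can be decided
in time $2^{2^{f(n)}}$.
\end{cor}

\section{Lower Bounds}\label{sec:lower}

The protocols in this section are atomic and use only atoms as keys. The
goals do not use $\pr{UnqAt}$, so they belong to the language
of~\cite{G09}.

\paragraph{Programs as Protocols.}
Consider a Datalog program with output predicate $Q$, possibly using the
constants $0$ and $1$. Let $k$ be a symmetric key and $e_0,e_1$ be texts.
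Regard the variables of the program as texts, and read $0,1$ as
$e_0,e_1$. Write $[R(\vec u)]$ for the encryption under $k$ of the
concatenation of $e_0,e_1,\vec u$, with outermost tag $R$. The protocol
has these roles, besides listeners:
\begin{itemize}
\item $+[E(\vec z)]$, for each input predicate $E$;
\item $-[B_1]\Rightarrow\dots\Rightarrow-[B_l]\Rightarrow+[H]$, for each
rule $H\leftarrow B_1,\dots,B_l$;
\item $-[Q(\vec u)]$, whose role predicate we call $\pr{Fin}$.
\end{itemize}
Let $\phi$ be
$\pr{Fin}(\pr m,\pr k,\pr e_0,\pr e_1,\vec{\pr u})\land\pr{Non(k)}$. In a
conclusion, $\widehat E(\vec z)$ abbreviates the role predicate for $E$,
applied to a new existential node variable and to
$\pr k,\pr e_0,\pr e_1,\vec z$.

Take a realized model, and read $k,e_0,e_1$ as the values assigned to
$\pr k,\pr e_0,\pr e_1$. Call $R(\vec a)$ a \emph{fact} of the model if
$[R(\vec a)]$ is transmitted in it. The input facts form its
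\emph{database}, and $\widehat E$ expresses membership in this database.

The key $k$ is protected and is not an ingredient of any transmission.
Encryptions are not nested. So by Lemma~\ref{lem:local}, every message
$[R(\vec a)]$ that is received was transmitted at an earlier node. By
induction along the order, every fact follows from the database by the
rules. In particular this holds for the fact $Q(\vec u)$ received at
$\pr m$.

Conversely, a Datalog proof tree for $Q(\vec a)$ gives a realized model.
It has one strand for each vertex, and one final strand. Its order is
generated by $\Rightarrow$ and the edges of the tree, and it has
$\non=\{k\}$ and $\unq=\emptyset$. Its database consists of the input
facts used in the proof.

\begin{thm}\label{thm:hard}
Deciding whether an atomic protocol achieves a security goal is
2EXPTIME-complete.
\end{thm}
\begin{proof}
The upper bound is Cor.~\ref{cor:atomic}. Chaudhuri and Vardi~\cite{CV97}
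proved the following problem 2EXPTIME-complete. Given a Datalog program
and conjunctive queries $q_1,\dots,q_s$ over its input predicates, is
every answer $Q(\vec a)$, on every finite database, also an answer to some
$q_i$?

Let $\widehat q_i$ result from $q_i$ by replacing each $E$ by
$\widehat E$, and take $\psi=\bigvee_i\widehat q_i$, with the answer
variables read as $\vec{\pr u}$. If containment holds, then the database
of each realized model satisfies some $q_i(\vec u)$, so the goal is
achieved. If containment fails for $\vec a$ on some database, take a proof
tree of $Q(\vec a)$ over that database. Its input facts satisfy no
$q_i(\vec a)$, so its model is a counterexample.
\end{proof}

\begin{thm}\label{thm:large}
For each $\ell\ge1$ there are an atomic protocol and a goal, both of size
polynomial in $\ell$, with the following properties. The goal has a
counterexample. Every counterexample has height at least $2^{2^\ell}$ and
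at least $2^{2^{2^\ell}-1}$ nodes.
\end{thm}
\begin{proof}
We let a text $u$ stand for a number with $2^\ell$ binary digits. The only
input predicate is $\mathit{Bit}(u,\vec a,z)$, which says that $u$ has
digit $z$ at address $\vec a\in\{0,1\}^\ell$. Address $\vec 0$ is the
least significant.

In the rules below, $z,z',c,c'$ range over the constants $0,1$. The pair
$(\vec a,\vec a^+)$ ranges over the $\ell$ schemes
$(\vec w\,0\,1^j,\ \vec w\,1\,0^j)$ for consecutive addresses, where
$\vec w$ is a list of variables.
\begin{align*}
\mathit{All}(u,z,\vec 0)&\leftarrow\mathit{Bit}(u,\vec 0,z)\\
\mathit{All}(u,z,\vec a^+)&\leftarrow\mathit{All}(u,z,\vec a),\
  \mathit{Bit}(u,\vec a^+,z)\\
\mathit{Add}_{c'}(v,u,\vec 0)&\leftarrow\mathit{Bit}(v,\vec 0,z),\
  \mathit{Bit}(u,\vec 0,z') &&(z+1=z'+2c')\\
\mathit{Add}_{c'}(v,u,\vec a^+)&\leftarrow\mathit{Add}_c(v,u,\vec a),\
  \mathit{Bit}(v,\vec a^+,z),\ \mathit{Bit}(u,\vec a^+,z')
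  &&(z+c=z'+2c')\\
\mathit{Row}(u)&\leftarrow\mathit{All}(u,0,\vec 1)\\
\mathit{Row}(u)&\leftarrow\mathit{Left}(v),\ \mathit{Right}(v),\
  \mathit{Add}_0(v,u,\vec 1)\\
\mathit{Left}(v)&\leftarrow\mathit{Row}(v)\qquad\qquad
  \mathit{Right}(v)\leftarrow\mathit{Row}(v)\\
Q&\leftarrow\mathit{Row}(u),\ \mathit{All}(u,1,\vec 1).
\end{align*}
The conclusion has three disjuncts:
\begin{enumerate}
\item $\pr e_0=\pr e_1$;
\item $\widehat{\mathit{Bit}}(u,\vec a,\pr e_0)\land
\widehat{\mathit{Bit}}(u,\vec a,\pr e_1)$;
\item $\pr{Left2(m_1,k,e_0,e_1,v)}\land\pr{Right2(m_2,k,e_0,e_1,v)}\land
\pr{Preceq(m_0,m_1)}\land\pr{Preceq(m_0,m_2)}$.
\end{enumerate}
Here $\pr{Left2}$ and $\pr{Right2}$ are the role predicates for the
transmissions of $\mathit{Left}$ and $\mathit{Right}$. Put
$R=2^{2^\ell}-1$.

To obtain a counterexample, build a proof tree of $Q$ from the top,
starting with a text whose digits represent $R$. Whenever
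$\mathit{Row}(u)$ is needed and $u$ represents $j>0$, choose an unused
text $v$, give it the digits of $j-1$, and apply the second rule for
$\mathit{Row}$. When $j=0$, apply the first. No text gets two digits at
one address. Each $v$ occurs in just one $\mathit{Left}$ strand and one
$\mathit{Right}$ strand. These two strands head disjoint subtrees, so
their nodes have no common predecessor. Thus all three disjuncts fail.

Now take any counterexample. Since the first two disjuncts fail, a text
$u$ with a digit at every address has a unique value $\mathrm{val}(u)$. By
induction on addresses, the facts $\mathit{All}(u,0,\vec1)$,
$\mathit{All}(u,1,\vec1)$ and $\mathit{Add}_0(v,u,\vec1)$ imply
$\mathrm{val}(u)=0$, $\mathrm{val}(u)=R$ and
$\mathrm{val}(u)=\mathrm{val}(v)+1$, respectively.

Suppose that $p$ transmits $[\mathit{Row}(u)]$, and let
$j=\mathrm{val}(u)$. We claim that $p$ ends a chain of more than $j$
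nodes, and that at least $2^j$ nodes are $\preceq p$. This is clear for
$j=0$. If $j>0$, then $p$ belongs to the second rule for $\mathit{Row}$.
So it is preceded by transmissions $m_1$ of $[\mathit{Left}(v)]$ and $m_2$
of $[\mathit{Right}(v)]$, where $\mathrm{val}(v)=j-1$. Each of these is
preceded by a transmission of $[\mathit{Row}(v)]$. Since the third
disjunct fails, no node precedes both $m_1$ and $m_2$. The claim follows
by induction. Because $Q$ is a fact, it applies with $j=R$.
\end{proof}

\section{Finite Covers and Strongest Goals}\label{sec:covers}

In this section $\Pi$ is atomic and $b=|\Pi|$. A \emph{cover} for $\phi$
is a set of realized models such that every realized model receives a
homomorphism from one of them. By Lemma~\ref{lem:basic}, its members may
be taken to be shapes. A finite cover is what any complete search for
shapes must deliver if it terminates.

Call a model, realized or not, \emph{explained} if it receives a
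homomorphism from a realized model. For a set $X$ of vertices of a forest
$F$, let $\Sk(F)|X$ be the restriction to the core and the strands
belonging to $X$.

\begin{lemma}\label{lem:bounded}
$\phi$ has a finite cover iff there is an $N$ with the following property.
For every separated forest $F$ over any core, some set $X$ of at most $N$
vertices makes $\Sk(F)|X$ explained.
\end{lemma}
\begin{proof}
Given a finite cover, let $N$ bound the number of strands in its members.
Some member maps into $\Sk(F)$. Let $X$ consist of the vertices whose
strands meet the image.

Conversely, there are finitely many models with at most $|\phi|+N$
strands, up to isomorphism. For each of them that is explained, choose a
realized model that maps into it. By Thm.~\ref{thm:unravel}, the chosen
models form a cover.
\end{proof}

\paragraph{Lifting Strands.}
A realized model that maps into $\B$ need not be a part of $\B$. For
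example, it may use an unprotected atom where $\B$ has a protected one. We
show that boundedly many variants of each strand of $\B$ are enough.

Let $\A'$ be a core whose generators $\Gamma'$ do not occur in $\B$, and
let $P'$ be its set of protected atoms. Let
$[\zeta,\alpha]\colon\A'\to\B$ be a homomorphism of models, with $\alpha$
the identity outside $\Gamma'$. A \emph{lift} is a strand $s'$ admissible
for $\A'$, paired with a strand $s$ of $\B$ that has $\alpha(s')$ as an
initial segment. Thus $s'$ is obtained from that segment by replacing some
occurrences of atoms by atoms over $\Gamma'$. Extend $\zeta$ by sending
the nodes of a lift to the corresponding nodes of $s$.

A set $J$ of lifts is \emph{sufficient} if, for each reception $q$ in
$\A'$ or $J$,
\[
\{\msg(p): p\text{ a transmission in $\A'$ or $J$},\
\zeta(p)\prec_\B\zeta(q)\}\vdash_{P'}\msg(q).
\]

\begin{lemma}\label{lem:lift}
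$\B$ is explained iff there are $\A'$ and $[\zeta,\alpha]$ as above, and a
sufficient set of lifts.
\end{lemma}
\begin{proof}
Given these, add the lifts in $J$ to $\A'$ as new strands. Put
$p\preceq q$ if $p=q$, or $p\preceq_{\A'}q$, or
$\zeta(p)\prec_\B\zeta(q)$. Each of the three cases implies
$\zeta(p)\preceq_\B\zeta(q)$. Hence $\preceq$ is a partial order, and
$\zeta$ preserves it. It also includes $\Rightarrow$. By admissibility,
the result is a model with protected atoms $P'$. By sufficiency it is
realized, and $[\zeta,\alpha]$ maps it into $\B$.

Conversely, let $[\zeta_0,\alpha_0]\colon\B'\to\B$ with $\B'$ realized. We
may assume that $\B'$ is tight and shares no generator with $\B$. Let
$\A'$ be its core, and let $\zeta$ and $\alpha$ agree with $\zeta_0$ and
$\alpha_0$ on $\A'$ and $\Gamma'$. Let $\beta$ agree with $\alpha_0$ on
the generators of $\B'$ outside $\Gamma'$, and be the identity elsewhere.
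Then $\alpha\circ\beta=\alpha_0$ on $\B'$.

The substitution $\beta$ fixes each atom over $\Gamma'$, and sends every
other atom to an atom that is not over $\Gamma'$. It also commutes with
inverses. So it preserves admissibility and $\vdash_{P'}$. For each strand
$s$ of $\B'$ outside $\A'$, put into $J$ the strand $\beta(s)$, paired
with the strand containing $\zeta_0(s)$. If a transmission $p$ precedes a
reception $q$ in $\B'$, then $\zeta_0(p)\prec_\B\zeta_0(q)$; the relation
is strict because the directions differ. Applying $\beta$ to the
derivations in $\B'$ shows that $J$ is sufficient.
\end{proof}

Fix a core $\A$. By adding a root above the trees of a pattern forest, we
regard it as a single tree over a finite ranked alphabet. The trees that
arise this way are defined by a sentence $\theta$ of monadic second-order
logic (MSO).

\begin{lemma}\label{lem:mso}
One can compute an MSO formula $\chi(X)$ that holds in the pattern forest
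of a separated forest $F$ over $\A$ iff $\Sk(F)|X$ is explained.
\end{lemma}
\begin{proof}
A \emph{code} is a vertex paired with an index from a fixed finite set.
MSO can quantify over codes. It can also quantify over sets of codes, as
tuples of sets of vertices. Objects belonging to a fixed core are coded at
the added root.

A new node is coded by its vertex and its position. The
order~(\ref{eq:order}) is definable from the labels and the ancestor
relation. An occurrence of a generator is coded by a vertex and a place in
its label. Link two places in one label if they hold the same generator.
Also link each place in a premise to the matching place in the result of
the child. By separation, as in the proof of Lemma~\ref{lem:sep}, two
occurrences hold the same generator outside $\Gamma$ iff a chain of links
joins them. This is expressible in MSO.

We now express the condition in Lemma~\ref{lem:lift}, for
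$\B=\Sk(F)|X$. Take a disjunction over the finitely many cores $\A'$,
treating $\Gamma'$ as a set of new constants. A message of size at most
$b$ is described by one of finitely many terms and at most $b$ generator
codes. So equality of such messages is definable. The same is true of
origination on a strand, of being an instance of a role, and of being an
instance of a Dolev--Yao rule.

The homomorphism $[\zeta,\alpha]$ is a tuple of boundedly many nodes and
atoms of $\B$. We quantify over this tuple and state the finitely many
conditions on it. A lift is coded by the last node of its segment of $\B$
and one of finitely many replacement instructions. So $J$ is a set of
codes, and we can say that its members are lifts.

By Lemma~\ref{lem:local}, the derivations needed for sufficiency use only
subterms of messages of $\A'$ and of lifts, and their inverses. These too
have codes. Consider the sets of such codes that contain the hypotheses
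and the atoms outside $P'$, and are closed under equality of messages and
the Dolev--Yao rules. A received message is derivable iff its code belongs
to every such set. This is an MSO condition.
\end{proof}

Colcombet and L\"oding~\cite{CL10} proved that boundedness is decidable
for cost monadic logic over finite trees. We need the following case.
Given an MSO sentence $\theta$ and an MSO formula $\chi(X)$, one can
decide whether there is an $N$ such that every finite tree satisfies
\begin{equation}\label{eq:cost}
\theta\supset\exists X\,(\chi(X)\land|X|\le N).
\end{equation}

\begin{thm}\label{thm:cover}
Given an atomic protocol $\Pi$ and a hypothesis $\phi$, it is decidable
whether $\phi$ has a finite cover. If it has one, a finite cover
consisting of shapes can be computed.
\end{thm}
\begin{proof}
Apply the result just quoted to each of the finitely many cores. By
Lemmas~\ref{lem:bounded} and~\ref{lem:mso}, a finite cover exists iff
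every answer is positive.

For fixed $N$, formula~(\ref{eq:cost}) is an MSO sentence, so its validity
on finite trees is decidable~\cite{TW68}. If every answer is positive, we
can therefore find an $N$ that works for all cores. List the models with
at most $|\phi|+N$ strands. For each of them, Lemma~\ref{lem:lift} gives a
finite search that finds a realized model mapping into it, if there is
one. As in Lemma~\ref{lem:bounded}, the models found form a cover. The
finite search in Lemma~\ref{lem:basic} replaces each by a shape.
\end{proof}

\paragraph{Strongest Goals.}
Call a conclusion \emph{achieved} if it holds in all realized models of
$\phi$. An achieved conclusion $\Psi$ is \emph{strongest} if every model
of $\phi$ that satisfies $\Psi$, realized or not, satisfies every achieved
conclusion. The ``if'' direction of the next theorem is
known~\cite{R12,G14,RGL16}.

\begin{thm}\label{thm:strongest}
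Let $\Pi$ be atomic, and suppose that all its encryption keys are atoms.
In the language with $\pr{UnqAt}$, $\phi$ has a strongest conclusion iff
it has a finite cover. Hence one can decide whether a strongest conclusion
exists, and compute one if it does.
\end{thm}
\begin{proof}
The \emph{diagram} of a model $\B$ has an existential variable for each
node and each generator of $\B$. It asserts a role predicate for each
node, and equations giving the values of $\vec x$. It also asserts the
instances of $\pr{Col}$, $\pr{Preceq}$, $\pr{Non}$, $\pr{Unq}$ and
$\pr{UnqAt}$ that are true in $\B$. All parameter values are atoms, so
they are denoted by terms of the language, and the role predicates fix the
sorts of the variables. A satisfying assignment for the diagram in another
model is therefore just a homomorphism from $\B$ into that model.

Given a finite cover, take the disjunction of its diagrams. This
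conclusion is achieved. Any model satisfying it is explained, and so
satisfies every achieved conclusion by Lemma~\ref{lem:basic}.

Conversely, let $\Psi$ be strongest, with $d$ existential variables. For
each separated forest $F$, the conclusion $\Psi$ holds in some
$\B=\Sk(F)|X$ with $|X|\le d$. By Lemma~\ref{lem:bounded}, it suffices to
show that $\B$ is explained.

Let $\B$ have $h$ nodes. Call a model \emph{long} if it has a chain
$p_0\preceq\dots\preceq p_h$ that alternates between transmissions and
receptions. Role predicates determine directions, so being long is
expressed by a conclusion $\Lambda$. The nodes of such a chain are
distinct, so $\B$ is not long.

Let $\C$ be a realized model that is not long, and tighten it. It then has
at most $|\phi|$ protected atoms. By Lemma~\ref{lem:few}, each of its
receptions can be derived from at most $b+|\phi|$ earlier transmissions.
Start with the nodes of the core, and proceed in rounds. For each newly
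kept reception, keep such a set of transmissions, together with their
predecessors on their strands. A reception first kept in round $i$ begins
an alternating chain of $2i+1$ nodes. So the process stops within $h+1$
rounds. The nodes kept form a realized model that maps into $\C$. Their
number is at most some $h'$ that depends only on $\Pi$, $\phi$ and $h$.

Now take the disjunction of $\Lambda$ with the diagrams of all realized
models that have at most $h'$ nodes. We have just shown that this
conclusion is achieved. Since $\B$ satisfies $\Psi$, it satisfies this
conclusion too. It does not satisfy $\Lambda$, so it satisfies one of the
diagrams and is explained. The last claim follows from
Thm.~\ref{thm:cover}.
\end{proof}

\paragraph{Conclusion.}
For atomic protocols, checking a goal on its shapes is now a finite test,
with matching upper and lower bounds. One can also tell in advance whether
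a single finite set of shapes will serve for every conclusion. We have not
determined the complexity of that second problem. Note also that
Thm.~\ref{thm:cover} concerns the existence of a finite cover. It does not
assert that a particular implementation of \textsc{cpsa} will find one.

\appendix
\section{Adversary Derivations}

We regard derivations as trees. The first lemma is the standard locality
property of the Dolev--Yao rules.

\begin{lemma}\label{lem:local}
In a smallest derivation of $S\vdash_P t$:
\begin{enumerate}
\item every message that is taken apart, and every result of a
decomposition, is reached from a member of $S$ by successive
decompositions, and so is an ingredient of that member;
\item every message is a subterm of a member of $S\cup\{t\}$, or the
inverse of such a subterm.
\end{enumerate}
\end{lemma}
\begin{proof}
No message is composed and then immediately taken apart, since both steps
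could be removed. Atoms and indeterminates cannot be taken apart. So a
message that is taken apart is in $S$ or is the result of a decomposition.
Part~1 follows by induction.

For part~2, work down from the root. The premises of a decomposition are a
message covered by part~1 and possibly the inverse of its key. The
premises of a composition are subterms of its result. That result is
compound, and hence equal to its own inverse.
\end{proof}

\begin{lemma}\label{lem:few}
Suppose that all encryption keys in $S$ are atoms, that $S\vdash_P t$, and
that $t$ has size at most $b$. Then $S_0\vdash_P t$ for some
$S_0\subseteq S$ with $|S_0|\le b+|P|$.
\end{lemma}
\begin{proof}
Let $K_0$ be the set of atoms outside $P$. Let $K_{i+1}$ add to $K_i$ the
atoms that can be extracted from a single member of $S$ by decompositions,
using decryption keys in $K_i$. By Lemma~\ref{lem:local} and induction on
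the size of a smallest derivation, every derivable atom lies in some
$K_i$. For each derivable atom in $P$, keep one member of $S$ that yields
it at the earliest stage. The members kept suffice to derive every
derivable atom.

A smallest derivation of $t$ ends by composing $t$ from at most $b$
pieces. Each piece is an indeterminate, an atom outside $P$, or a message
extracted from one member of $S$ using derivable atoms as keys. Keep these
members as well.
\end{proof}

\end{document}
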